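\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\diag}{diag}
\newcommand{\tEB}{\hat\theta^{\mathrm{EB}}}
\newcommand{\tML}{\hat\theta^{\mathrm{ML}}}
\newcommand{\tB}{\hat\theta^{\star}}
\newcommand{\tS}{\hat\theta^{\mathrm{S}}}
\newcommand{\tR}{\hat\theta^{\mathrm{R}}}
\newcommand{\mEB}{m_{\mathrm{EB}}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{Bayes Estimators No Worse than Empirical Bayes Estimators up to an Explicit Remainder: Finite-Sample Bounds and a Square-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
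\maketitle

\begin{abstract}
Empirical Bayes (EB) estimation with marginal likelihood tuning is a standard way to regularize linear regression. Ju et al.\ recently showed that the upper envelope of the EB weighting family defines a Bayes estimator with the same second-order mean squared error (MSE), when the model order is fixed and the sample size grows. This paper gives a finite-sample comparison that stays informative at high model order, where regularization has a first-order effect. The noise is Gaussian with known variance. The full-rank regression matrix and the true parameter are arbitrary, and the weighting functions need not be smooth, log-concave, or of product form. The family enters through one number $L$, which bounds the log-ratio of the marginal likelihood of the envelope to the maximized marginal likelihood. Let $d$ be the effective dimension of the maximum likelihood (ML) error. If $L^2\le d$, a slightly shrunk envelope gives a Bayes estimator whose MSE is at most that of the EB estimator, minus a nonnegative tuning cost, plus a remainder. The remainder is $9(L^2/d)^{1/4}$ times the sum of the MSEs of the EB, ML, and zero estimators. Constructed examples show that the EB estimator can be worse by any given factor, that the extra shrinkage cannot be omitted in general, and that the comparison can fail once $L$ is of larger order than $\sqrt d$.
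\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{mpirical} Bayes (EB) estimation selects a weighting function (prior) from a given family by maximizing the marginal likelihood, and then reports the posterior mean \cite{Morris}. It is the usual tuning method in kernel-based system identification \cite{Book}. A basic question is whether the selection step is needed: can one weighting function, fixed before the outputs are observed, do at least as well at every true parameter?

Most existing comparisons are asymptotic. The merging of EB and Bayes posteriors is studied in \cite{PRS,RRP}, and contraction rates are compared in \cite{RS}. Variational EB regression with growing dimension and random design is analyzed in \cite{LD}. For sequence models, fully Bayes alternatives to nonparametric EB estimation are developed in \cite{IK,CTHP}. Finite-sample risk bounds are available for mixtures of least-squares estimators \cite{LB}. In system identification, the excess mean squared error (XMSE) of \cite{JWH} has been used to design competitors to the EB estimator \cite{JWHcsl,CZ}.

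The closest work is that of Ju, Wang, He, Wahlberg, and Hjalmarsson \cite{Source}. They take the pointwise upper envelope of a smooth EB weighting family as a Bayes weighting function, and prove that the two estimators have the same XMSE. They leave open how to outperform the EB estimator in general, and suggest adding shrinkage to the envelope. Their result is for fixed model order and growing sample size. In that regime, both estimators agree with the maximum likelihood (ML) estimator to first order.

This paper treats the regime in which regularization changes the MSE at first order, for example when the model order is proportional to the sample size. For a general family and regression matrix, no formula is then available for either MSE. We show that the two can nevertheless be compared, and that the equality of \cite{Source} turns into an inequality in favor of Bayes estimation. The bounds depend on a complexity $L$ of the family and on the effective dimension $d$ of the ML error. For Gaussian noise with known variance and a full-rank regression matrix, the contributions are the following.
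\begin{enumerate}
\item[1)] For every family with $L^2\le d$, an explicit Bayes estimator is constructed whose MSE exceeds that of the EB estimator by at most an explicit remainder. If $L=o(\sqrt d)$ and the signal-to-noise ratio (SNR) is bounded, the remainder is negligible relative to the sum of the EB and ML MSEs. A recentered variant, which is not exactly Bayes, needs no bound on the SNR (Theorem~\ref{thm:main}).
\item[2)] The unmodified estimator of \cite{Source} is shown to gain precisely the tuning cost of EB, up to an explicit remainder, in two senses: in output MSE when the family has a freely tuned scale (Theorem~\ref{thm:scale}), and on average over designs (Theorem~\ref{thm:avg}).
\item[3)] Finite families are constructed for which the EB estimator is worse than all of these estimators by any given factor. For other finite families, the estimator of \cite{Source} is worse than the EB estimator by any given factor (Theorem~\ref{thm:examples}).
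\item[4)] The order $\sqrt d$ of the admissible complexity is shown to be sharp for these estimators, already for Gaussian families (Theorem~\ref{thm:threshold}).
\end{enumerate}
Because of the remainder, these results do not assert exact domination.

Several tools are borrowed. Up to normalization, the envelope is Shtarkov's distribution \cite{Shtarkov} for the weighting family. Our risk identities rest on Stein's lemma \cite{Stein}, and the tuning cost is a form of the excess degrees of freedom studied in \cite{TR}. The rescaling step in Theorem~\ref{thm:scale} is related to parameter expansion \cite{LRW} and to the restored Nishimori condition of \cite{AKUZ}. Theorem~\ref{thm:avg} adapts the relation between MSE and relative entropy in \cite{BGX,Verdu}. Theorem~\ref{thm:examples} uses an invariance of Poisson processes known from spin glass theory \cite{Ruelle,Panchenko}.

Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:design} contains the construction and the main bound. Section~\ref{sec:envelope} treats the unmodified envelope, Section~\ref{sec:limits} gives the limits of the comparison, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

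\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $[\theta]_k$ for the $k$th entry of $\theta$. The symbol $\N(a,P)$ denotes a Gaussian law or its density. The total mass of a measure $\pi$ is $|\pi|$.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

The data follow $Y=\Phi\theta_0+E$, with an unknown deterministic $\theta_0\in\R^n$. An estimator is judged by $\MSE(\hat\theta)=\E\|\hat\theta-\theta_0\|^2$.

\begin{assumption}\label{as:model}
The matrix $\Phi\in\R^{N\times n}$ is deterministic and has rank $n$, and $E\sim\N(0,\sigma^2I_N)$ with known $\sigma^2>0$.
\end{assumption}

Put
\[
x=\tML=(\Phi^\top\Phi)^{-1}\Phi^\top Y,\qquad V=\sigma^2(\Phi^\top\Phi)^{-1},\qquad z=x-\theta_0\sim\N(0,V),
\]
\[
\rho=\Tr V=\MSE(\tML),\qquad d=\rho/\|V\|\in[1,n].
\]
The effective dimension $d$ is at least $n$ divided by the condition number of $\Phi^\top\Phi$. By the SNR we mean $\|\theta_0\|^2/\rho$.

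\subsection{Bayes and empirical Bayes estimators}

The likelihood is proportional to $\ell_x(\theta)=\exp[-\frac12(\theta-x)^\top V^{-1}(\theta-x)]$. Weighting functions are nonnegative densities with respect to one $\sigma$-finite measure, written $d\theta$. This measure may have atoms, and we identify densities with the measures they define. For a weighting function $\pi$, let
\[
m(x;\pi)=\int\ell_x(\theta)\pi(\theta)\,d\theta,\qquad
\hat\theta(\pi)=\frac{1}{m(x;\pi)}\int\theta\,\ell_x(\theta)\pi(\theta)\,d\theta .
\]
Given a family $\pi_\eta=\pi(\cdot|\eta)$, $\eta\in\mathcal D_\eta$, let $\hat\eta$ maximize $m(x;\pi_\eta)$, and define
\[
\tEB=\hat\theta(\pi_{\hat\eta}),\qquad \mEB(x)=m(x;\pi_{\hat\eta}).
\]
The envelope and the Bayes estimator of \cite{Source} are
\[
\pi_\star(\theta)=\sup_{\eta\in\mathcal D_\eta}\pi(\theta|\eta),\qquad \tB=\hat\theta(\pi_\star).
\]
The next assumption makes these objects well defined.

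\begin{assumption}\label{as:family}
Each $\pi_\eta$ has positive mass, and $\pi(\theta|\eta)$ is jointly measurable. A maximizer $\hat\eta$ exists for every $x$ and is chosen measurably. The envelope is measurable, and $\int(1+\|\theta\|)^{-p}\pi_\star(\theta)\,d\theta<\infty$ for some $p\ge0$.
\end{assumption}

We always have $\mEB(x)\le m(x;\pi_\star)$. We say that the family has \emph{complexity at most $L$}, where $L\ge1$, if
\begin{equation}\label{eq:L}
m(x;\pi_\star)\le \e^{L}\,\mEB(x)\qquad\text{for all }x\in\R^n .
\end{equation}
For example, a family with $M\ge3$ members has complexity at most $\log M$. Continuous families are treated in Section~\ref{sec:cases}.

\subsection{Motivation and problem statement}

In the Student-$t$ experiment of \cite{Source}, $n=50$ and $N=200$. The reported MSE is $1.52$ for $\tML$ and $1.14$ for both $\tEB$ and $\tB$. Regularization thus removes a quarter of the error, whereas the XMSE describes a regime in which the removed fraction tends to zero. This raises two problems.
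\begin{itemize}
\item Is there an explicit Bayes estimator that retains the first-order gain of $\tEB$, for a general family, a general design, and a true parameter that need not be typical of the family?
\item Are the two approaches equivalent at this order, and how rich may the family be?
\end{itemize}
Condition \eqref{eq:L} does not answer these questions directly. The estimators are determined by gradients of log marginal likelihoods, and two uniformly close functions can have very different gradients in high dimension.

\section{Design of Bayes Estimators with a Finite-Sample Guarantee}\label{sec:design}

\subsection{Tuning cost of an EB estimator}

Let $C_{\mathrm{EB}}$ be the covariance matrix of the posterior proportional to $\ell_x\pi_{\hat\eta}$. Define the \emph{tuning cost}
\begin{equation}\label{eq:G}
G=\E[z^\top\tEB]-\E[\Tr C_{\mathrm{EB}}].
\end{equation}

\begin{lemma}\label{lem:G}
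Under Assumptions~\ref{as:model}--\ref{as:family}, $0\le G<\infty$. If the family has a single member, then $G=0$.
\end{lemma}

Thus $G$ is the additional covariance between the estimate and the noise that comes from selecting $\eta$. It plays the role of the hyper-parameter estimation term of the XMSE in \cite{JWH}.

\subsection{Design of weighting function}

Let the family have complexity at most $L$, and set
\begin{equation}\label{eq:gamma}
\varepsilon=(L^2/d)^{1/4},\qquad \gamma=L/\varepsilon=L^{1/2}d^{1/4},\qquad q_a(\theta)=1+\|\theta-a\|^2/\rho .
\end{equation}
We define the \emph{shrunk} and the \emph{recentered} envelope estimators by
\begin{equation}\label{eq:est}
\tS=\hat\theta\big(\pi_\star\, q_0^{-\gamma}\big),\qquad \tR=\hat\theta\big(\pi_\star\, q_x^{-\gamma}\big).
\end{equation}
The weighting function of $\tS$ does not depend on $Y$, so $\tS$ is a generalized Bayes estimator. If that function has finite mass, then $\tS$ is proper Bayes and hence admissible. The estimator $\tR$ centers the extra factor at $\tML$, so it is not a Bayes estimator in the strict sense. Neither estimator maximizes a marginal likelihood. In the importance sampling algorithm of \cite{Source}, each only multiplies the weights by one scalar factor.

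\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:model}--\ref{as:family} hold, and let the family have complexity at most $L$, where $L^2\le d$. Then, for every $\theta_0\in\R^n$,
\begin{align}
\MSE(\tS)&\le\MSE(\tEB)-G+9\varepsilon\big[\MSE(\tEB)+\MSE(\tML)+\|\theta_0\|^2\big],\label{eq:mainS}\\
\MSE(\tR)&\le\MSE(\tEB)-G+9\varepsilon\big[\MSE(\tEB)+\MSE(\tML)\big].\label{eq:mainR}
\end{align}
\end{theorem}

In particular, along any sequence of problems with $L=o(\sqrt d)$ and bounded SNR,
\[
\MSE(\tS)\le(1+o(1))\MSE(\tEB)-G+o\big(\MSE(\tML)\big).
\]
So whenever $\tEB$ removes a fixed fraction of the ML error, $\tS$ asymptotically removes at least that fraction. For $\tR$, the same conclusion holds uniformly over all $\theta_0$ and $N$.

The proof has two steps. First, apart from $G$ and a common constant, each MSE is a posterior second moment plus a Gaussian average of the log marginal likelihood itself, with no derivatives. The second part is controlled by \eqref{eq:L}. Second, the factor $q_a^{-\gamma}$ forces the posterior mean of $q_a$ to be at most $\e^{L/\gamma}$ times its EB value, for every data set. The exponent in \eqref{eq:gamma} balances this against the change that the factor causes in the marginal likelihood.

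\begin{remark}\label{rem:loss}
Any positive definite quadratic loss is covered by a linear change of coordinates. In particular, the normalized output MSE,
\[
\MSE_\Phi(\hat\theta)=\sigma^{-2}\,\E\|\Phi(\hat\theta-\theta_0)\|^2,
\]
is the MSE for the parameter $V^{-1/2}\theta$. With \eqref{eq:est} formed in these coordinates, Theorem~\ref{thm:main} holds with $d=n$, however ill-conditioned $\Phi$ is. We write $G_\Phi\ge0$ for the corresponding tuning cost.
\end{remark}

\begin{remark}
The envelope need not be computed accurately. Apart from integrability, the proof uses only $\pi_\eta\le\pi_\star$ and \eqref{eq:L}. Suppose that $\e^{-\Delta}\pi_\star\le\tilde\pi\le\pi_\star$. Applying the proof to $\e^{\Delta}\tilde\pi$ shows that Theorem~\ref{thm:main} holds with $\tilde\pi$ in place of $\pi_\star$ and $L+\Delta$ in place of $L$.
\end{remark}

\subsection{Case study: standard weighting families}\label{sec:cases}

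Besides $L$, we bound a quantity needed in Section~\ref{sec:envelope}. Let $\pi^{(s)}$ be the image of the measure $\pi$ under $\theta\mapsto s\theta$, and put
\begin{equation}\label{eq:Lambda}
\Lambda(x)=\sup_{1/2\le s\le 3/2}\ \log\frac{m(x;\pi_\star^{(s)})}{\mEB(x)}\ \ge 0 .
\end{equation}

\begin{lemma}\label{lem:L}
Under Assumption~\ref{as:model}, the following families have complexity at most the stated $L$.
\begin{enumerate}
\item[1)] \emph{Scale families.} Let $\pi(\theta|c,j)=c^{-n}f_j(\theta/c)$ with $0<\underline c\le c\le\overline c$, where $f_1,\dots,f_M$ are Lebesgue probability densities that are nonincreasing along rays from the origin. Then
\[
L=1+\log M+\log\big(1+n\log(\overline c/\underline c)\big).
\]
For $M=1$ and independent standard Student-$t$ entries with $\nu>2$ degrees of freedom,
\[
\Lambda(x)\le L+\frac{\nu\,\underline c^2}{2(\nu-2)}\Tr V^{-1}+\frac{\nu+1}{2\nu\,\overline c^2}\big(\|x\|^2+\rho\big).
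\]
\item[2)] \emph{Gaussian kernels.} Let $\pi(\cdot|c,\alpha)=\N(0,cK(\alpha))$ with $c\in[\underline c,\infty)$, where $\underline c>0$ and $K(\alpha)\succ0$ is continuous on a compact set. Suppose that each $\alpha$ satisfies $\e^{-1/n}K(\alpha_j)\preceq K(\alpha)\preceq\e^{1/n}K(\alpha_j)$ for one of $\alpha_1,\dots,\alpha_M$. Choose $c_1\ge\underline c$ with $c_1K(\alpha_j)\succeq V$ for all $j$. Then
\[
L=\tfrac32+\log\big[nM\big(15+\log(c_1/\underline c)\big)\big],\qquad
\Lambda(x)\le L+1+\tfrac12\underline c\max_\alpha\Tr[V^{-1}K(\alpha)].
\]
\item[3)] \emph{Mixtures with unknown weights.} Let $\pi(\theta|w)=\prod_{k=1}^n\sum_{j=1}^Mw_jf_j([\theta]_k)$, where $f_1,\dots,f_M$ are $M\ge2$ fixed probability distributions on $\R$ and $w$ ranges over the simplex. Then $L=M\log(n+1)$.
\end{enumerate}
\end{lemma}

Item 1) covers the Student-$t$ family of \cite{Source}, and Item 3) covers spike-and-slab families with unknown sparsity level. Item 2) covers the tuned-correlated (TC) kernel $[K(\alpha)]_{k,l}=\alpha^{\max(k,l)}$, with $\alpha$ in a fixed compact subinterval of $(0,1)$. For this kernel one can take $M=O(n^2)$ and $c_1=\max\{\underline c,\e^{O(n)}\|V\|\}$. Hence $L=O(\log n)$ in all three examples, provided the logarithms of $\overline c/\underline c$ and $\|V\|/\underline c$ are at most polynomial in $n$.

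\section{Performance of the Unmodified Envelope}\label{sec:envelope}

When the family has a scale hyper-parameter with a wide range, rescaling the envelope cannot increase the marginal likelihood by much, so $\Lambda$ is small. For the output MSE, this makes the extra shrinkage unnecessary and gives a two-sided result.

\begin{theorem}\label{thm:scale}
Let Assumptions~\ref{as:model}--\ref{as:family} hold, and let $\bar L\ge1$ satisfy $\E[\Lambda(x)^2]\le\bar L^2$. Then
\[
\big|\MSE_\Phi(\tB)-\MSE_\Phi(\tEB)+G_\Phi\big|\le10\,\bar L\,\sqrt{n+\|\Phi\theta_0\|^2/\sigma^2}.
\]
\end{theorem}

Here $\MSE_\Phi(\tML)=n$. For the Student-$t$ and TC examples above, Lemma~\ref{lem:L} gives $\bar L=O(\log n)$ once the scale range is wide enough to make its boundary terms bounded in mean square. If also $\|\Phi\theta_0\|^2=O(N\sigma^2)$, the remainder is $O(\sqrt N\log n)$. This is $o(n)$ for $N=o(n^2/\log^2n)$.

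Without a scale hyper-parameter, the same relation holds on average over designs.

\begin{theorem}\label{thm:avg}
Under Assumption~\ref{as:model}, consider the designs with $V_t=(V^{-1}+tI)^{-1}$, $0\le t\le\tau$. Suppose that Assumption~\ref{as:family} holds for each of them and that \eqref{eq:L} holds at $t=0$ and $t=\tau$. Then, for every $\theta_0$,
\[
\Big|\int_0^\tau\big[\MSE_t(\tB)-\MSE_t(\tEB)+G_t\big]\,dt\Big|\le2L .
\]
\end{theorem}

For $\tau=1/\|V\|$, the information at most doubles, and the average of the integrand is at most $2\rho L/d$ in absolute value. On average, therefore, $L=o(d)$ is enough.

\section{Limits of the Comparison}\label{sec:limits}

We first show that the second-order equivalence of \cite{Source} has no general first-order counterpart at high model order, in either direction.

\begin{theorem}\label{thm:examples}
For every $A>1$, there are $M\ge3$ and $n_0$ with the following property. For $n\ge n_0$, $V=I$, and $\theta_0=0$, there are two families, each consisting of $M$ smooth positive Lebesgue probability densities, such that:
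\begin{enumerate}
\item[1)] for the first family, with $L=\log M$ in \eqref{eq:gamma},
\[
\MSE(\tEB)\ge A\max\big\{\MSE(\tB),\MSE(\tS),\MSE(\tR)\big\}+\frac{n}{64A};
\]
\item[2)] for the second family, $\MSE(\tB)\ge A\MSE(\tEB)+\dfrac{n}{64A}$.
\end{enumerate}
\end{theorem}

Since $M$ does not depend on $n$, we have $\varepsilon\to0$ in both examples. Item 1) shows that the improvement over $\tEB$ can be of first order. Item 2) shows that Theorem~\ref{thm:main} is false for $\gamma=0$.

Next, the condition $L=o(\sqrt d)$ cannot be relaxed to any order larger than $\sqrt d$.

\begin{theorem}\label{thm:threshold}
Let $r>0$ and $V=I$, and let $k=k_n$ be integers with $k/\sqrt n\to\infty$ and $k/n\to0$. For large $n$, there are a parameter with $\|\theta_0\|^2=rn$ and a family of centered Gaussian densities, with one scale hyper-parameter and $2^k+1$ shapes, for which $L=\bar L=k$ are valid choices and
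\[
\frac{\MSE(\tEB)}{n}\to\frac{r}{1+r},\qquad
\liminf_{n\to\infty}\frac{\MSE(\hat\theta)}{n}\ge\log(1+r)\quad\text{for }\hat\theta\in\{\tB,\tS,\tR\}.
\]
\end{theorem}

The second bound exceeds the first for every $r>0$, and their ratio is unbounded in $r$. The reason for the threshold is as follows. The envelope can favor one part of the family by a factor of about $\e^{L}$, while the log marginal likelihood ratio of the competing parts fluctuates on the scale $\sqrt n$.

\section{Conclusion}\label{sec:conclusion}

This paper compared EB and Bayes estimators in Gaussian linear regression without computing either MSE. For families of complexity $o(\sqrt d)$ and bounded SNR, a slightly shrunk envelope retains every first-order gain of the EB estimator and also saves its tuning cost. The saving can be almost the whole MSE. In general, neither the shrinkage nor the restriction on the complexity can be dropped for this construction.

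The constants were not optimized, and Theorem~\ref{thm:main} is informative only for large $d$. For fixed model order, the XMSE analysis of \cite{Source} remains the finer tool. The families in Theorem~\ref{thm:examples} are built for the purpose. It remains open whether the tuning cost can be of first order for a standard family of small complexity, such as the Student-$t$ family.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Basic identities and proof of Lemma~\ref{lem:G}}

Each of the posteriors defining $\tEB,\tB,\tS,\tR$ is proportional to $\ell_x\pi$ for some $\pi\le\pi_\star$, which may depend on $x$. For any one of them, let $\av{\cdot}$ denote the posterior expectation, $C$ the posterior covariance, and
\[
\delta=\av\theta,\qquad g=\delta-x,\qquad F(x)=\log m(x;\pi),\qquad G(\delta)=\E[z^\top\delta]-\E[\Tr C].
\]

\emph{Growth.} Assumption~\ref{as:family} gives $\int\ell_x^{1/2}\pi_\star=O((1+\|x\|)^p)$. Integrating over a ball on which one fixed $\pi_\eta$ has positive mass gives $F(x)\ge-O(1+\|x\|^2)$. By Jensen's inequality,
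\[
\tfrac14\av{(\theta-x)^\top V^{-1}(\theta-x)}\le\log\av{\ell_x^{-1/2}}\le\log\textstyle\int\ell_x^{1/2}\pi_\star-F(x).
\]
So $|F|$ and $\av{\|\theta\|^2}$ are $O(1+\|x\|^2)$, locally uniformly in $V$. This justifies the expectations and Gaussian integrations by parts below.

\emph{Gradients.} For a fixed $\pi$, the function $\psi_\pi(x)=\log m(x;\pi)+\frac12x^\top V^{-1}x$ is smooth and convex, with $V\nabla\psi_\pi=\delta$ and $V(\nabla^2\psi_\pi)V=C$. Stein's lemma gives $\E[z^\top\delta]=\E[\Tr C]$. Thus $G(\delta)=0$ for a fixed $\pi$.

The function $\psi=\max_\eta\psi_{\pi_\eta}$ is finite and convex, hence locally Lipschitz. At each $x$, it is touched from below by the smooth function $\psi_{\pi_{\hat\eta(x)}}$. Therefore $V\nabla\psi=\tEB$ wherever $\psi$ is differentiable. In summary,
\begin{equation}\label{eq:grad}
g=V\nabla F\quad\text{almost everywhere, for }\tEB,\ \tB,\text{ and }\tS.
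\end{equation}

\emph{Nonnegativity of $G$.} Let $\bar\psi(\theta)=\E\psi(\theta+z)$. This function is smooth, and $V\nabla\bar\psi(\theta)=\E\tEB(\theta+z)$. Differentiating the Gaussian density gives $V\nabla^2\bar\psi(\theta_0)V=\E[\tEB z^\top]$. Let $v$ be the $i$th column of $V$. The second difference $\psi(x+tv)+\psi(x-tv)-2\psi(x)$ is at least the same second difference of $\psi_{\pi_{\hat\eta(x)}}$, which is nonnegative. Divide by $t^2$, take expectations, and let $t\to0$. Fatou's lemma gives
\[
v^\top\nabla^2\bar\psi(\theta_0)v\ge\E[C_{\mathrm{EB}}]_{i,i}.
\]
Summing over $i$ gives $G\ge0$, which proves Lemma~\ref{lem:G}.

\emph{Risk identities.} For each of the four posteriors, $\|\delta-\theta_0\|^2=\av{\|\theta-\theta_0\|^2}-\Tr C$. Using $\E[z^\top\delta]=\rho+\E[z^\top g]$ and expanding the squares, we obtain
\begin{align}
\MSE(\delta)-G(\delta)&=\E\av{\|\theta-\theta_0\|^2}-\E[z^\top\delta]\label{eq:id0}\\
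&=\E\av{\|\theta-x\|^2}+\E[z^\top g]\label{eq:id1}\\
&=\E\av{\|\theta\|^2}-\E\|x\|^2-\E[(z+2\theta_0)^\top g].\label{eq:id2}
\end{align}
Put $T=\|z\|^2-\rho$. Stein's lemma, applied to $[z]_iF$ and to $F$, gives
\begin{equation}\label{eq:stein}
\E[z^\top V\nabla F]=\E[TF],\qquad \E[\theta_0^\top V\nabla F]=\E[(\theta_0^\top z)F].
\end{equation}
The variables $T$ and $\theta_0^\top z$ are centered and uncorrelated, and
\begin{equation}\label{eq:T}
\E T^2=2\Tr V^2\le2\rho^2/d,\qquad \E(\theta_0^\top z)^2\le\rho\|\theta_0\|^2/d .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Unprimed symbols refer to the EB posterior. Primed symbols refer to the posterior with weighting function $\pi_\star q_a^{-\gamma}$, where $a=0$ or $a=x$. Let $Q=\av{q_a}\ge1$ and $Q'=\av{q_a}'$, and write $\mathcal M=\MSE(\tEB)$. Note that $\varepsilon\le1$, $\gamma\ge L\ge1$, and $L/\gamma=\gamma/\sqrt d=\varepsilon$.

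\emph{Comparison for fixed data.} Since $\pi_\star\ge\pi_{\hat\eta}$ and $u\mapsto u^{-\gamma}$ is convex,
\[
\e^{F'}\ge\e^F\av{q_a^{-\gamma}}\ge\e^FQ^{-\gamma}.
\]
Since $q_a\ge1$, \eqref{eq:L} gives $F'\le F+L$. Hence
\begin{equation}\label{eq:FF}
|F'-F|\le\max\{L,\gamma\log Q\}\le\gamma\sqrt Q .
\end{equation}
By Jensen's inequality, \eqref{eq:L}, and the lower bound on $F'$,
\[
(Q')^\gamma\le\av{q_a^{\gamma}}'=m(x;\pi_\star)\,\e^{-F'}\le\e^LQ^\gamma .
\]
Therefore
\begin{equation}\label{eq:QQ}
Q'\le\e^{\varepsilon}Q\le Q+(\e-1)\varepsilon Q .
\end{equation}

\emph{The case $a=0$.} Let $B=\mathcal M+\rho+\|\theta_0\|^2$. By Lemma~\ref{lem:G},
\[
\E\Tr C\le\E[z^\top(\delta-\theta_0)]\le(\rho+\mathcal M)/2 .
\]
Together with $\E\|\delta\|^2\le2\mathcal M+2\|\theta_0\|^2$, this gives
\[
\rho\,\E Q=\rho+\E\|\delta\|^2+\E\Tr C\le\tfrac52B .
\]
We have $G(\tS)=0$. By \eqref{eq:grad}, \eqref{eq:id2}, and \eqref{eq:stein},
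\[
\MSE(\tS)-\mathcal M+G=\rho\,\E[Q'-Q]-\E[(T+2\theta_0^\top z)(F'-F)].
\]
By \eqref{eq:QQ}, the first term is at most $\frac52(\e-1)\varepsilon B$. By \eqref{eq:T}, \eqref{eq:FF}, and the Cauchy--Schwarz inequality, the second is at most
\[
2\sqrt{\rho B/d}\;\gamma\sqrt{5B/(2\rho)}=\sqrt{10}\,\varepsilon B
\]
in absolute value. Since $\frac52(\e-1)+\sqrt{10}<9$, this proves \eqref{eq:mainS}.

\emph{The case $a=x$.} Now let $B=\mathcal M+\rho$. By Lemma~\ref{lem:G}, $0\le\E\Tr C\le\E[z^\top\delta]$, so
\[
\E\av{\|\theta-x\|^2}=\mathcal M+\rho-2\E[z^\top\delta]+\E\Tr C\le B .
\]
Thus $\rho\,\E Q\le2B$, and $\rho\,\E Q'\le2\e B$ by \eqref{eq:QQ}. The dependence of $q_x$ on $x$ produces two extra terms. Let
\[
h(\theta)=\nabla_x\log q_x(\theta)^{-\gamma}=\frac{2\gamma(\theta-x)}{\rho+\|\theta-x\|^2},
\qquad\text{so that}\qquad
\|Vh\|\le\frac{\rho}{d}\cdot\frac{\gamma}{\sqrt\rho}\le\varepsilon\sqrt\rho .
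\]
Differentiation under the integral gives $g'=V\nabla F'-V\av h'$. It also shows that the Jacobian of $\delta'$ is $C'V^{-1}+\av{(\theta-\delta')h^\top}'$. By Stein's lemma,
\[
|G(\tR)|=\big|\E\av{(\theta-\delta')^\top Vh}'\big|\le\varepsilon\sqrt{\rho\,\E\Tr C'}\le\sqrt{2\e}\,\varepsilon B,
\]
where we used $\Tr C'\le\rho Q'$. By \eqref{eq:grad}, \eqref{eq:id1}, and \eqref{eq:stein},
\[
\MSE(\tR)-\mathcal M+G=\rho\,\E[Q'-Q]+\E[T(F'-F)]-\E[z^\top V\av h']+G(\tR).
\]
By \eqref{eq:T}--\eqref{eq:QQ} and the bounds above, the four terms are at most $2(\e-1)\varepsilon B$, $2\varepsilon B$, $\varepsilon B$, and $\sqrt{2\e}\,\varepsilon B$. Their sum is less than $9\varepsilon B$, which proves \eqref{eq:mainR}.

\subsection{Proof of Lemma~\ref{lem:L}}

In each case, the marginal likelihood is continuous in the hyper-parameter, and in Item 2) it tends to zero as $c\to\infty$. So its maximum is attained.

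We use the following fact twice. Let $\pi'$ be the convolution of $\pi$ with the law of a centered, square-integrable vector $Z$. Then $m(x;\pi')=\E_Z\,m(x-Z;\pi)$. The convexity of $\psi_\pi$ and Jensen's inequality give
\begin{equation}\label{eq:conv}
\log m(x;\pi')\ge\log m(x;\pi)-\tfrac12\E[Z^\top V^{-1}Z].
\end{equation}

\emph{Item 1).} At most $1+n\log(\overline c/\underline c)$ of the points $\overline c\,\e^{-i/n}$, $i\ge0$, lie in $[\underline c,\overline c]$. For each feasible $c$, one of them, say $c'$, lies in $[c,c\,\e^{1/n}]$. By monotonicity along rays,
\[
c^{-n}f_j(\theta/c)\le c^{-n}f_j(\theta/c')\le\e\,\pi(\theta|c',j).
\]
Hence
\begin{equation}\label{eq:grid}
\pi_\star\le\e\sum_{c'\text{ in the grid}}\ \sum_{j=1}^M\pi(\cdot|c',j),
\end{equation}
which gives $L$.

For the Student-$t$ family, rescaling \eqref{eq:grid} gives $\Lambda\le L+\sup_{c>0}\log[m(x;\pi_c)/\mEB(x)]$. The Student-$t$ law is self-decomposable \cite{Halgreen,HL}: if $X$ has this law and $0<u<1$, then $X$ is distributed as $uX$ plus an independent variable. For $c<\underline c$, we may therefore apply \eqref{eq:conv} with $\pi=\pi_c$ and $\pi'=\pi_{\underline c}$. The entries of $Z$ are independent and centered, with variance at most $\underline c^2\nu/(\nu-2)$. This gives the first boundary term. For $c>\overline c$, we have
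\[
\pi_c(\theta)\le\pi_{\overline c}(0),\qquad
\log\pi_{\overline c}(\theta)\ge\log\pi_{\overline c}(0)-\frac{\nu+1}{2\nu\overline c^2}\|\theta\|^2 .
\]
Integrating against $\N(x,V)$ and using Jensen's inequality gives the second boundary term.

\emph{Item 2).} Write $K_j=K(\alpha_j)$. If $\alpha$ is assigned to $\alpha_j$ and $c'\in[c\,\e^{1/n},c\,\e^{2/n}]$, then $cK(\alpha)\preceq c'K_j\preceq\e^{3/n}cK(\alpha)$. It follows that $\N(0,cK(\alpha))\le\e^{3/2}\N(0,c'K_j)$ pointwise. Averaging over $\log c'$ gives
\[
m(x;\pi_\star)\le\e^{3/2}n\sum_{j=1}^M\int_{\log\underline c}^\infty\e^{\phi_j(t)}\,dt,\qquad
\phi_j(t)=\log m\big(x;\N(0,\e^tK_j)\big).
\]
The range $t\le\log c_1$ contributes at most $\mEB(x)\log(c_1/\underline c)$ to each integral.

For $t\ge\log c_1$, diagonalize $V^{-1/2}K_jV^{-1/2}$. Let $\kappa_i$ be its eigenvalues, $y_i$ the corresponding coordinates of $V^{-1/2}x$, and $p_i=\e^t\kappa_i\ge1$. Then $\phi_j'=(a_1-a_2)/2$, where
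\[
a_1=\sum_i\frac{y_i^2p_i}{(1+p_i)^2},\qquad a_2=\sum_i\frac{p_i}{1+p_i}\ge\frac12 .
\]
For $p\ge1$, the function $p/(1+p)^2$ decreases and lies in $[1/(4p),1/p]$. Also, $a_2$ increases with $t$. So $a_1/a_2$ is nonincreasing, and it is multiplied by at most $4\e^{-3}<1/4$ when $t$ increases by $3$. The set where $1/2\le a_1/a_2\le2$ is thus an interval of length at most $3$, possibly empty. Where the ratio exceeds $2$, we have $\phi_j'\ge1/4$. Where it is below $1/2$, we have $\phi_j'\le-1/8$. These three intervals contribute at most $(3+4+8)\mEB(x)$, which gives $L$.

For $s\ge1/2$, $\pi_\star^{(s)}$ is bounded by the envelope of the family with $c\ge\underline c/4$. That family has complexity at most $L+1$. By \eqref{eq:conv}, its maximal log marginal likelihood exceeds $\log\mEB$ by at most $\frac12\underline c\max_\alpha\Tr[V^{-1}K(\alpha)]$. This bounds $\Lambda$.

For the TC kernel, the variables $[\theta]_i-[\theta]_{i+1}$, $i<n$, and $[\theta]_n$ are independent under $\N(0,K(\alpha))$, with variances $\alpha^i(1-\alpha)$ and $\alpha^n$; see also \cite{CCL}. Their logarithms are $n$-Lipschitz in $\log[\alpha/(1-\alpha)]$, so a grid of spacing $n^{-2}$ in this variable suffices. The differencing matrix has norm at most $2$, so $K(\alpha)\succeq\frac14\alpha^n(1-\alpha)I$. This gives the values of $M$ and $c_1$ stated after the lemma.

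\emph{Item 3).} Expand $\pi(\theta|w)$ as a sum over labelings $(j_1,\dots,j_n)$. The coefficient $\prod_kw_{j_k}$ is largest when $w$ is the vector of empirical frequencies of the labeling. So $\pi_\star\le\sum_w\pi(\cdot|w)$, where the sum runs over the at most $(n+1)^M$ frequency vectors.

\subsection{Proof of Theorem~\ref{thm:scale}}

By Remark~\ref{rem:loss}, we may take $V=I$; the change of coordinates does not affect $\Lambda$. Let $D^2=\E\|x\|^2=n+\|\theta_0\|^2\ge1$. For the posterior with $\pi=\pi_\star$ or $\pi=\pi_{\hat\eta}$, put $H=\av{\|\theta\|^2}$ and $U=x^\top\delta-H$. Substituting $H=x^\top\delta-U$ into \eqref{eq:id0}, and using \eqref{eq:grad} and \eqref{eq:stein}, we get
\begin{equation}\label{eq:id3}
\MSE(\delta)-G(\delta)=-\E[\theta_0^\top g]-\E U=-\E[(\theta_0^\top z)F]-\E U .
\end{equation}
In both cases, $\pi\le\pi_\star$ and $m(x;\pi)\ge\mEB(x)$. So, for $|u|\le1/2$,
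\[
\e^{\Lambda}\ge\frac{m(x;\pi^{(1+u)})}{m(x;\pi)}
=\Big\langle\exp\big[u\,\theta^\top(x-\theta)-\tfrac12u^2\|\theta\|^2\big]\Big\rangle
\ge\exp\big(uU-\tfrac12u^2H\big).
\]
Hence $|U|\le\Lambda/u+uH/2$ for $0<u\le1/2$. With $u=1/2$, this yields
\[
H=x^\top\delta-U\le\tfrac12\|x\|^2+\tfrac12H+2\Lambda+\tfrac14H,
\]
so $H\le2\|x\|^2+8\Lambda$. Therefore $\E|U|\le\bar L/u+u(D^2+4\bar L)$. The choice $u^2=\bar L/(D^2+4\bar L)\le1/4$ gives $\E|U|\le2\sqrt5\,\bar LD$.

Finally, the functions $F$ of the two posteriors differ by a quantity in $[0,\Lambda]$. Subtracting the two instances of \eqref{eq:id3} bounds the left-hand side in the theorem by $\|\theta_0\|\bar L+4\sqrt5\,\bar LD\le10\bar LD$.

\subsection{Proof of Theorem~\ref{thm:avg}}

Let $\xi\sim\N(0,I)$, $z_t=V_t^{1/2}\xi$, and $x_t=\theta_0+z_t$. For a fixed $\pi$, define
\[
\Psi_\pi(t)=\log\int\exp\Big[\xi^\top V_t^{-1/2}(\theta-\theta_0)-\tfrac12(\theta-\theta_0)^\top V_t^{-1}(\theta-\theta_0)\Big]\pi(\theta)\,d\theta .
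\]
This equals $\log m(x_t;\pi)+\frac12\|\xi\|^2$ for the design $V_t$. Since $\frac{d}{dt}V_t^{-1/2}=\frac12V_t^{1/2}$,
\begin{equation}\label{eq:dPsi}
2\frac{d}{dt}\Psi_\pi(t)=z_t^\top(\delta-\theta_0)-\av{\|\theta-\theta_0\|^2}.
\end{equation}
The maximum $\Psi_{\mathrm{EB}}=\max_\eta\Psi_{\pi_\eta}$ is a finite convex function of $(V_t^{-1/2}\xi,V_t^{-1})$, so it is Lipschitz on $[0,\tau]$. Wherever it is differentiable, its derivative is given by \eqref{eq:dPsi} at the maximizer. By \eqref{eq:id0}, the right-hand side of \eqref{eq:dPsi} has expectation $G(\delta)-\MSE_t(\delta)$. The growth bounds allow Fubini's theorem, and the integral in the theorem equals
\[
-2\,\E\big[\Psi_{\pi_\star}(t)-\Psi_{\mathrm{EB}}(t)\big]\Big|_{t=0}^{t=\tau}.
\]
The bracket lies in $[0,L]$ at both endpoints, which proves the claim.

\subsection{Proof of Theorem~\ref{thm:examples}}

We first construct random families of finite measures, then select a realization, and finally smooth and normalize it. Throughout, $b=1/(16A)$ and $x=z\sim\N(0,I)$.

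\emph{A random weighting measure.} Fix $\zeta\in(0,1)$, and define $v$ by $\zeta v/(1+\zeta v)=b$. Let $\{(w_i,\vartheta_i)\}$ be a Poisson process on $(0,\infty)\times\R^n$ with intensity $\zeta w^{-1-\zeta}dw\otimes\N(0,vI)$, independent of the data. Since $\zeta<1$, the measure $\mu$ with mass $w_i$ at $\vartheta_i$ is almost surely finite. A bar denotes averaging over this construction.

Fix $x$, and put
\[
J(x)=\Big(\int\ell_x^{\zeta}\,d\N(0,vI)\Big)^{1/\zeta}\propto\exp\Big(-\frac{\|x\|^2}{2(1+\zeta v)}\Big),\qquad
W_i=\frac{w_i\,\ell_x(\vartheta_i)}{J(x)} .
\]
The mean number of points with $W_i>t$ and $\vartheta_i\in d\theta$ is $t^{-\zeta}(\ell_x(\theta)/J(x))^\zeta\,\N(0,vI)(d\theta)$. By the mapping theorem, $\{(W_i,\vartheta_i)\}$ is a Poisson process with intensity
\[
\zeta W^{-1-\zeta}dW\otimes\N\big(bx,(b/\zeta)I\big).
\]
So the law of $\{W_i\}$ depends on neither $x$ nor $n$. Given $\{W_i\}$, the locations are independent with law $\N(bx,(b/\zeta)I)$.

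Let $p_i\ge0$, with $\sum p_i\le1$, be functions of $\{W_i\}$ and of independent labels. For $\delta=bx+\sum_ip_i(\vartheta_i-bx)$, it follows that
\begin{equation}\label{eq:PD}
\overline{\MSE}(\delta)=n\big[b^2+(b/\zeta)\,\omega\big],\qquad \omega=\overline{\textstyle\sum_ip_i^2}.
\end{equation}
Suppose now that the $p_i$ are posterior probabilities with $\sum p_i=1$. Then the averages of $\E[z^\top\delta]$ and $\E\Tr C$ are $nb$ and $n(b/\zeta)(1-\omega)$. Hence
\begin{equation}\label{eq:PD2}
\overline{\MSE}(\delta)-\overline G(\delta)=n\big[b^2+b(1-\zeta)/\zeta\big].
\end{equation}
For $\hat\theta(\mu)$, the weights are $P_i=W_i/\sum_lW_l$, and $G(\delta)=0$. Comparing \eqref{eq:PD} and \eqref{eq:PD2} gives $\overline{\sum P_i^2}=1-\zeta$.

\emph{The first family.} Take $\zeta=1/(1+b)$, so that \eqref{eq:PD2} equals $2b^2n$. Give the atoms independent uniform labels in $\{1,\dots,M\}$, and let $\pi_j$ be the part of $\mu$ with label $j$. These measures are mutually singular, and their envelope is $\mu$.

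The EB estimator selects the label with the largest total of the $P_i$. This total is at least $P_{\max}=\max_iP_i$. Its posterior weights therefore satisfy
\[
1-\sum_ip_i^2\le P_{\max}^{-2}\sum_{i\ne l}P_iP_l\,\mathbf 1\{i\text{ and }l\text{ have the same label}\}.
\]
Averaging over the labels first gives $1-\omega\le\overline{\min\{1,(MP_{\max}^2)^{-1}\}}$. This does not depend on $n$ and tends to zero as $M\to\infty$. For every sufficiently large $M$, we thus have $\omega\ge\zeta$, and \eqref{eq:PD} gives $bn\le\overline{\MSE}(\tEB)\le3n$.

By \eqref{eq:PD2}, $\overline{\MSE}(\tB)=2b^2n$. Theorem~\ref{thm:main} does not require normalized weighting functions, so it applies to each realization. After averaging, it bounds $\overline{\MSE}(\tS)$ and $\overline{\MSE}(\tR)$ by $2b^2n+36\varepsilon n$. This is at most $3b^2n$ for large $n$. Some realization therefore satisfies
\[
\MSE(\tEB)-A\big[\MSE(\tB)+\MSE(\tS)+\MSE(\tR)\big]\ge bn-8Ab^2n=bn/2 .
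\]

\emph{A continuity property.} Let measures $\pi_t$ of bounded mass converge vaguely to $\pi\ne0$ as $t\to0$. For each $x$, the marginal likelihoods and posterior means converge, also with the factor $q_a^{-\gamma}$ included. For $V=I$ and any finite $\pi$, Jensen's inequality gives
\begin{equation}\label{eq:mass}
\av{\|\theta-x\|^2}\le2\log\av{1/\ell_x}=2\log\big(|\pi|/m(x;\pi)\big).
\end{equation}
For the measures considered here, this is $O(1+\|x\|^2)$ uniformly in small $t$. So the MSEs converge by dominated convergence. The same holds for the EB estimator of a finite family whose members converge in this way, if the limiting maximizer is unique for almost every $x$. Uniqueness is automatic when the limiting members are distinct, because their marginal likelihoods are then distinct real-analytic functions.

\emph{The second family.} Take $\zeta=1/2$. Let $\varphi$ be the multiple of $\N(0,\zeta vI)$ for which $m(x;\varphi)=J(x)$. Then $\hat\theta(\varphi)=bx$. For $\beta>0$, the estimator $\hat\theta(\varphi+\beta\mu)$ has the form used in \eqref{eq:PD}, with $p_i=\beta W_i/(1+\beta\sum_lW_l)$. Here $\omega\to0$ as $\beta\to0$, and $\omega\to1/2$ as $\beta\to\infty$. With $\beta=M^{-1/2}$ and $M$ sufficiently large, independently of $n$, we get
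\[
\overline{\MSE}\big(\hat\theta(\varphi+\beta\mu)\big)\le2b^2n,\qquad
\overline{\MSE}\big(\hat\theta(\varphi+M\beta\mu)\big)\ge bn .
\]
Fix a realization for which the second MSE exceeds $A$ times the first by at least $7bn/8$.

Let $u$ be a unit vector. Let the family consist of $\varphi+\beta\mu$ and the translates of $\beta\mu$ by $jtu$, $j=1,\dots,M-1$. For all but countably many $t$, these measures are mutually singular, so the envelope is their sum. As $t\to0$, this sum tends to $\varphi+M\beta\mu$. In the limit, the first member has strictly the largest marginal likelihood at every $x$. By the continuity property, $\MSE(\tB)-A\MSE(\tEB)\ge bn/2$ for a suitable small $t$.

\emph{Smoothing.} Choose one $M$ that is large enough for both constructions. Each family consists of mutually singular finite measures $\pi_1,\dots,\pi_M$. Fix $Z>\max_j|\pi_j|$, put $f_j=\pi_j*\N(0,t^2I)$ for a new small parameter $t$, and replace $\pi_j$ by the smooth positive probability density
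\[
Z^{-1}\big[f_j+(Z-|\pi_j|)\,\N(u/t,I)\big].
\]
As $t\to0$, it converges vaguely to $\pi_j/Z$. For $i\ne j$, lower semicontinuity of the total variation norm gives $\int\min\{f_i,f_j\}\to0$. Since
\[
\sum_jf_j-\sum_{i<j}\min\{f_i,f_j\}\le\max_jf_j\le\sum_jf_j,
\]
the envelope converges vaguely to $\sum_j\pi_j/Z$. A common factor changes none of the estimators. By the continuity property, both inequalities persist for small $t$ with margin $bn/4=n/(64A)$.

\subsection{Proof of Theorem~\ref{thm:threshold}}

\emph{Construction.} Use the densities $\N(0,cK)$ with $c\in[1/n,n^2]$. The shape $K$ is either $I$ or one of the $2^k$ matrices
\[
K_\alpha=\diag(1,\alpha_2,\dots,\alpha_n),\qquad
\alpha_i\in\{n^{-5},n^{-4}\}\ \ (2\le i\le k+1),\qquad \alpha_i=n^{-4}\ \ (i>k+1).
\]
Let $h=r-\log(1+r)>0$, and choose $\theta_0$ with $\|\theta_0\|^2=rn$ and $[\theta_0]_1^2=nh-k/3$. Recall that $\psi_\pi(x)=\log m(x;\pi)+\|x\|^2/2$. For $\pi=\N(0,\diag(p_1,\dots,p_n))$,
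\begin{equation}\label{eq:psi}
\psi_\pi(x)=\frac12\sum_i\Big[\frac{p_i[x]_i^2}{1+p_i}-\log(1+p_i)\Big].
\end{equation}
By Item 1) of Lemma~\ref{lem:L}, applied with scale $\sqrt c$, the complexity is at most $k\log2+O(\log n)$. By \eqref{eq:psi}, extending the range of $c$ to $(0,4n^2]$ increases the maximal log marginal likelihood by at most $\frac12+2\|x\|^2/n^2$. Rescaling \eqref{eq:grid} then gives $\Lambda\le k\log2+O(\log n)+2\|x\|^2/n^2$. So $L=\bar L=k$ are valid for large $n$, and $|\pi_\star|\le\e^k$. Moreover, $\gamma=k^{1/2}n^{1/4}=o(k)$.

\emph{The EB estimator.} Put $y=\|x\|^2/n=1+r+O_p(n^{-1/2})$. With probability tending to one, the best scale for $K=I$ is $y-1$. It gives
\[
\psi_\pi=\tfrac n2(y-1-\log y)=nh/2+O_p(\sqrt n).
\]
For every other member of the family,
\[
\psi_\pi\le\tfrac12[x]_1^2+\|x\|^2/(2n^2)=nh/2-k/6+O_p(\sqrt n).
\]
Since $k/\sqrt n\to\infty$, we have $\tEB=(1-1/y)x$ with probability tending to one. Thus $\|\tEB-\theta_0\|^2/n\to r/(1+r)$ in probability. The bound $\|\tEB\|\le\|x\|$ gives uniform integrability, and the first claim follows.

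\emph{The envelope.} We have $\pi_\star\ge\max_\alpha\N(0,nK_\alpha)$, and this maximum is a product of one-dimensional functions. For large $n$, its factors with $2\le i\le k+1$ have mass at least $3/2$, because the ratio of their two variances is $n$. The other factors have mass one. All factors with $i\ge2$ are symmetric and have normalized second moment at most $2n^{-3}$. Applying Jensen's inequality to these factors and \eqref{eq:psi} to the first, we obtain
\[
\psi_{\pi_\star}(x)\ge\tfrac12[x]_1^2+k\log\tfrac32-O_p(\log n).
\]
Since $\log\frac32-\frac16>\frac15$, we have $\psi_{\pi_\star}\ge nh/2+k/5$ with probability tending to one. The inequalities below hold in the same sense.

Let $\Pi$ be the projection onto coordinates $2,\dots,n$, and let $\mathcal E=\{\theta:\|\Pi\theta\|>1\}$. We bound the probability of $\mathcal E$ under the envelope posterior by means of \eqref{eq:grid}.
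\begin{itemize}
\item The $O(n\log n)$ grid members with $K=I$ contribute at most $\exp[-k/5+O_p(\sqrt n)]$.
\item Under the posterior of any other member, $\Pi\theta$ is Gaussian with covariance at most $n^{-2}I$ and mean of norm at most $\|x\|/n^2\le1/2$. So $\mathcal E$ has probability at most $\Pr(\chi^2_n>n^2/4)\le\e^{-n}$. Together, these members contribute at most $\e^{k-n}$.
\end{itemize}
Hence the envelope posterior gives $\mathcal E$ probability at most $\e^{-k/6}$.

By \eqref{eq:mass}, this posterior satisfies $\av{\|\theta-x\|^2}\le2k+\|x\|^2$. So $Q=\av{q_a}=O_p(1)$ for both $a=0$ and $a=x$. The posteriors of $\tS$ and $\tR$ have density $q_a^{-\gamma}/\av{q_a^{-\gamma}}\le Q^\gamma=\e^{o_p(k)}$ with respect to it. Consequently, all three posteriors give $\mathcal E$ probability $o_p(1)$. By \eqref{eq:mass} again, all three have $\av{\|\theta\|^2}=O_p(n)$.

The Cauchy--Schwarz inequality now gives $\|\Pi\hat\theta\|=o_p(\sqrt n)$ for each $\hat\theta\in\{\tB,\tS,\tR\}$. Since $\|\Pi\theta_0\|^2=n\log(1+r)+k/3$, the second claim follows from Fatou's lemma.

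\end{document}
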